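# On Differentiating the Probability of Error in Feature Selection Without Normality or Smoothness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For normal populations, Peters characterized the $k\times n$ feature selection matrices $B$ at which the Bayes probability of error is differentiable. This note gives a necessary and sufficient condition for arbitrary densities $f_i$ with finite means. It applies at every $B$ of rank $k<n$ at which the transformed densities are differentiable in $L^1$. Under a weighted $W^{1,1}$ condition, which normal densities satisfy, there are no exceptions. For weighted $L^p$ and fractional Sobolev classes we find the largest possible Hausdorff dimension of the exceptional set.

In particular, if $d=n-k\ge2$ and $(1+|x|)^nf_i\in L^{d/(d-1)}$, then the probability of error is Fréchet differentiable at almost every $B$, although the densities need have no smoothness. With any smaller exponent it can be nowhere Gateaux differentiable. For $d=1$ the corresponding threshold is half a derivative in $L^2$.

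## 1. Introduction.

Consider $m$ populations in $R^n$ with positive a priori probabilities $\alpha_1,\dots,\alpha_m$ and densities $f_1,\dots,f_m$, each having a finite mean. Fix $1\le k<n$, put $d=n-k$, and let $\mathcal B$ be the set of $k\times n$ matrices of rank $k$. For $B\in\mathcal B$ and $v\in L^1(R^n)$, let $P_Bv$ be the density of the image of $v\,dx$ under $x\mapsto Bx$. The Bayes classifier based on $Bx$ is correct with probability

$$h(B)=\int_{R^k}\max_i\alpha_iP_Bf_i(y)\,dy,$$

and errs with probability $g(B)=1-h(B)$. Gateaux differentiability at $B$ means that

$$\delta g(B;C)=\lim_{s\to0}\frac{g(B+sC)-g(B)}s$$

exists and is finite for every $k\times n$ matrix $C$.

For normal populations this differential was studied by Guseman, Peters and Walker [3]. Peters [8] proved that it exists for all $C$ exactly when $\mu_i=\mu_j$ and $\Sigma_iB^T=\Sigma_jB^T$ for each pair whose weighted transformed densities coincide and are maximal on a nonempty open set. He deduced that $g$ is differentiable at its local minima. More recently Wu and Hao [11] gave an explicit formula for $g$, and studied its smoothness, for two normal populations and $k=1$. All of these arguments use the formula for a transformed normal density.

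We remove the assumption of normality and determine how much smoothness is needed in its place. Say that $v$ is *regular at $B$* if $B'\mapsto P_{B'}v$ is Fréchet differentiable at $B$ as a map into $L^1(R^k)$. Call $B$ *regular* if every $f_i$ is regular at $B$. Theorems 1 and 2 extend the two theorems of [8] to all regular matrices, by the comparison of one-sided derivatives used there. The principal results are Theorem 3, which bounds the set of irregular matrices, and Theorem 4, which shows that the bounds are sharp, even for the scalar function $g$ and two populations.

Integrating a Fourier transform against a measure on an exceptional set of projections is the method of Kaufman [4], Falconer [1], and Peres and Schlag [7]. For $q\le2$, the dimension in Theorem 3 is the one their method gives for the failure of $P_Bf$ to have one derivative in $L^2$. Smoothing by Radon transforms, on average over $B$, is also well known; see Strichartz [9] and, for recent mapping estimates, Terzioglu [10]. Differentiability at $B$ requires control of *all* nearby projections at once. Lemma 3 provides this, including at the critical exponent.

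## 2. Main Results.

For a given $B\in\mathcal B$ put

$$p_i=\alpha_iP_Bf_i,\qquad u_i=\alpha_iP_B(xf_i).$$

Thus $u_i(y)=p_i(y)E_i[x\mid Bx=y]$ is an integrable function with values in $R^n$. Write $Du_i$ for its $n\times k$ matrix of distributional derivatives, and let

$$J(y)=\{i:p_i(y)=\max_jp_j(y)\},\qquad T_{ij}=\{y:i,j\in J(y)\}.$$

**Theorem 1:** *Let $B$ be regular. Then each $Du_i$ is integrable, and*

$$h(B+C)=h(B)+\sigma(C)+o(|C|),\qquad \sigma(C)=\int_{R^k}\max_{i\in J(y)}\{-\operatorname{tr}[C\,Du_i(y)]\}\,dy.\tag{1}$$

*The following are equivalent:*

*(a) $h$ is Gateaux differentiable at $B$;*

*(b) $h$ is Fréchet differentiable at $B$;*

*(c) $Du_i=Du_j$ almost everywhere on $T_{ij}$, for all $i,j$.*

**Proof:** Let $L_i(C)\in L^1(R^k)$ be the differential of $\alpha_iP_Bf_i$ in the direction $C$. For $\phi\in C_c^\infty(R^k)$, differentiate $\int\phi((B+sC)x)\alpha_if_i(x)\,dx$ at $s=0$. Since the mean is finite, this gives

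$$\int\phi\,L_i(C)\,dy=\int\nabla\phi(Bx)\cdot Cx\;\alpha_if_i(x)\,dx=\int\nabla\phi\cdot Cu_i\,dy.$$

Hence $L_i(C)=-\operatorname{tr}[C\,Du_i]$. Matrices $C$ with one nonzero entry show that $Du_i\in L^1$.

By regularity,

$$h(B+C)=\int\max_i(p_i+L_i(C))\,dy+o(|C|).$$

As $s\to0+$, the quotient $s^{-1}[\max_i(p_i+sL_i(C))-\max_ip_i]$ tends to $\max_{i\in J(y)}L_i(C)$. It is dominated by $\sum_i|L_i(C)|$, so its integral tends to $\sigma(C)$. These integrals are Lipschitz in $C$, uniformly in $s$. The convergence is therefore uniform on $|C|=1$, which proves (1).

Now

$$\sigma(C)+\sigma(-C)=\int\Big[\max_{i\in J(y)}L_i(C)-\min_{i\in J(y)}L_i(C)\Big]dy\ge0.\tag{2}$$

If (a) holds, then (2) vanishes for every $C$, and letting $C$ run through a basis gives (c). If (c) holds, then $\sigma$ is linear, and (1) gives (b). Finally, (b) implies (a). Q.E.D.

When these conditions hold, any measurable partition $R_1,\dots,R_m$ of $R^k$ with $i\in J(y)$ on $R_i$ gives

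$$\delta g(B;C)=\sum_{i=1}^m\int_{R_i}\operatorname{tr}[C\,Du_i(y)]\,dy.\tag{3}$$

**Theorem 2:** *If $h$ has a local maximum at a regular matrix, then $h$ is Fréchet differentiable there. The regular matrices at which $h$ is not differentiable lie in a countable union of Lipschitz hypersurfaces.*

**Proof:** At a local maximum $\sigma\le0$, so (2) forces $\sigma=0$.

For the second statement we use an argument familiar for convex functions; compare [12]. At a regular point of nondifferentiability, $\sigma$ is sublinear and not linear, so it has two distinct linear minorants. Approximating them, we find a rational $\varepsilon>0$, linear forms $\Lambda_1,\Lambda_2$ with rational coefficients, and a positive integer $N$, such that $|\Lambda_1-\Lambda_2|\ge8\varepsilon$ and

$$h(B+C)\ge h(B)+\Lambda_t(C)-2\varepsilon|C|\qquad(t=1,2;\ |C|\le1/N).$$

Suppose $B,B'$ have the same data $(\varepsilon,\Lambda_1,\Lambda_2,N)$ and $|B'-B|\le1/N$. Adding an inequality at $B$ to one at $B'$ gives

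$$|(\Lambda_1-\Lambda_2)(B'-B)|\le4\varepsilon|B'-B|\le\tfrac12|\Lambda_1-\Lambda_2|\,|B'-B|.$$

The matrices with given data thus lie locally on a Lipschitz graph over $\ker(\Lambda_1-\Lambda_2)$. There are countably many choices of data. Q.E.D.

We next determine which matrices are regular. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\hat v(\eta)=\int e^{-ix\cdot\eta}v(x)\,dx$. Let $H^s$ be the Sobolev space with norm $\|\langle\eta\rangle^s\hat v\|_2$. Define

$$X_q=\begin{cases}H^{1-q/2}(R^n),&0<q<2,\\ L^{q'}(R^n),\quad q'=q/(q-1),&q\ge2.\end{cases}$$

**Theorem 3:** *(a) If $f_i\in W^{1,1}(R^n)$ and $\int|x||\nabla f_i|\,dx<\infty$ for each $i$, then every $B\in\mathcal B$ is regular.*

*(b) Let $0<q\le d$, and suppose $\langle x\rangle^nf_i\in X_q$ for each $i$. Then the irregular matrices have Hausdorff dimension at most $kn-d+q$. If $q\ne2$ or $q=d$, their Hausdorff measure in that dimension is zero.*

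*(c) Suppose that, for each $i$, $\langle x\rangle^nf_i$ lies in $L^{d/(d-1)}$ if $d\ge2$, or in $H^{1/2}$ if $d=1$. Then $g$ is Fréchet differentiable, with differential (3), at almost every $B\in\mathcal B$.*

The proof uses three lemmas. Fix a compact set $K\subset\mathcal B$ and put $B^+=B^T(BB^T)^{-1}$. Choose $0<r_0\le1$ so that $|B^+C|\le\frac12$ whenever $B\in K$ and $|C|\le r_0$. The matrices $B+C=B(I+B^+C)$ then form a compact subset of $\mathcal B$. For $B\in K$ define

$$Mv(B)=\sup_{0<|C|\le r_0}\frac{\|P_{B+C}v-P_Bv\|_1}{|C|}.$$

Since $P_B$ is a contraction in $L^1$, the operator $M$ is subadditive over series converging in $L^1$. It is unchanged when $v$ is replaced by a *dilate* $t^{-n}v(x/t)$. The sign $\lesssim$ denotes inequality up to a constant, which may depend on $n,k,q,K$ and on the measure $\lambda$ introduced below.

**Lemma 1:** *(a) Every $v\in C_c^\infty$ is regular at every $B$. For $v\in W^{1,1}$,*

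$$Mv\lesssim\|v\|_*:=\|v\|_1+\big\||x|\nabla v\big\|_1.$$

*(b) If $v_j$ is regular at $B$ and $M(v-v_j)(B)\to0$, then $v$ is regular at $B$.*

**Proof:** For invertible $T$ put $v_T=|\det T|^{-1}v\circ T^{-1}$. Then $P_{B+tC}v=P_Bv_{I+tB^+C}$. If $v\in C_c^\infty$, the map $T\mapsto v_T$ is smooth into $L^1$, and the chain rule gives

$$\|\partial_tv_{I+tB^+C}\|_1\lesssim|C|\,\|v\|_*\qquad(0\le t\le1).$$

A function in $W^{1,1}$ with $\|v\|_*<\infty$ can be approximated in this norm by cutting off and mollifying. This proves (a).

In (b), the differentials of $P_Bv_j$ and $P_Bv_l$ differ in norm by at most $M(v_j-v_l)(B)$. They therefore converge to a linear map $L$, and the $j$th differs from $L$ by at most $M(v-v_j)(B)$. Consequently

$$\limsup_{C\to0}|C|^{-1}\|P_{B+C}v-P_Bv-L(C)\|_1\le2M(v-v_j)(B)\to0.$$

Q.E.D.

By (a) and density, $B\mapsto P_Bv$ is continuous for every $v\in L^1$. Hence $Mv$ is lower semicontinuous.

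Let $V_B$ be the row space of $B$. For $\eta\ne0$ and $\rho>0$ put

$$\delta_B(\eta)=\operatorname{dist}(\eta/|\eta|,V_B),\qquad \omega_B(\rho,\eta)=\rho^{-2}\big(1+\delta_B(\eta)/\rho\big)^{-n}.$$

Fix $\varphi\in C_c^\infty(R^n)$, supported in the unit ball, with $\hat\varphi(\eta)=1+O(|\eta|^n)$ at the origin. Write $\varphi_r=r^{-n}\varphi(x/r)$.

**Lemma 2:** *Let $v\in L^2$ be supported in $|x|\le2$. If $B\in K$, $0<r\le1$ and $|C|\le\min(r,r_0)$, then*

$$r^{-2}\|P_{B+C}v-P_Bv\|_1^2\lesssim\int|\hat v(\eta)|^2\omega_B(\rho,\eta)\,d\eta,\qquad\rho=\max(r,\langle\eta\rangle^{-1}).$$

**Proof:** Let $w\in L^2$ be supported in $|x|\le3$. It is unchanged on multiplication by a fixed smooth cutoff. Thus $\hat w$ and $\nabla\hat w$ are convolutions of $\hat w$ with fixed Schwartz functions. By the Cauchy–Schwarz inequality, for each $N$,

$$|\hat w(\zeta)|^2+|\nabla\hat w(\zeta)|^2\lesssim_N\int|\hat w(\eta)|^2\langle\zeta-\eta\rangle^{-N}d\eta.$$

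Put $\zeta=B'^T\xi$, where $B'=B+tC$ and $0\le t\le1$. Then $|\xi|\lesssim\langle\eta\rangle\langle\zeta-\eta\rangle$ and $|\zeta-\eta|\ge\operatorname{dist}(\eta,V_{B'})$. Also

$$\langle\eta\rangle\delta_B(\eta)\le1+\operatorname{dist}(\eta,V_B)\lesssim1+\operatorname{dist}(\eta,V_{B'})+r|\eta|,$$

so that $1+\delta_B(\eta)/\rho\lesssim\langle\zeta-\eta\rangle$. Take $N=n+k+3$ and use $\int\langle B'^T\xi-\eta\rangle^{-k-1}d\xi\lesssim1$. We obtain

$$\int_{R^k}|\hat w(B'^T\xi)|^2d\xi\lesssim\int|\hat w|^2(1+\delta_B/\rho)^{-n}d\eta,\tag{4}$$

$$\int_{R^k}|\xi|^2|\nabla\hat w(B'^T\xi)|^2d\xi\lesssim\int\langle\eta\rangle^2|\hat w|^2(1+\delta_B/\rho)^{-n}d\eta.\tag{5}$$

The Fourier transform of $P_{B'}w$ is $\hat w(B'^T\xi)$. All these projections are supported in a fixed ball, on which the $L^2$ norm controls the $L^1$ norm.

Write $v=w_1+w_2$ with $w_1=v*\varphi_r$. Then

$$\langle\eta\rangle|\hat w_1|\lesssim\rho^{-1}|\hat v|,\qquad|\hat w_2|\lesssim r\rho^{-1}|\hat v|.$$

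Apply (4) to $w_2$ at $B$ and at $B+C$. For $w_1$, apply (5) to the identity

$$\hat w_1((B+C)^T\xi)-\hat w_1(B^T\xi)=\int_0^1\nabla\hat w_1((B+tC)^T\xi)\cdot C^T\xi\,dt.$$

Plancherel's theorem gives the assertion. Q.E.D.

**Lemma 3:** *Let $0<q\le d$, and let $\lambda$ be a finite Borel measure on $K$ which gives mass $O(r^{kn-d+q})$ to every ball of radius $r$. If $q=2$, assume also that $d=2$ and that $\lambda$ is Lebesgue measure on $K$. Then*

$$\int_KMv\,d\lambda\lesssim\|v\|_{X_q}$$

*for every $v\in X_q$ supported in the unit ball.*

**Proof:** If $\delta_B(\eta)\le r\le\frac12$, then $|B^T\xi-\eta/|\eta||\le r$ for some $\xi$ in a fixed annulus of $R^k$. Cover that annulus by $O(r^{-k})$ balls of radius $r$ with centers in it. For each center $\xi_0$, the corresponding matrices lie within $O(r)$ of the affine space $\{B:B^T\xi_0=\eta/|\eta|\}$, which has dimension $kn-n$. Thus $O(r^{-(kn-d)})$ balls of radius $r$ cover all these matrices. It follows that $\lambda\{B:\delta_B(\eta)\le r\}\lesssim r^q$ for all $r>0$. Since $q<n$, summing over dyadic ranges of $\delta_B$ gives

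$$\int\omega_B(\rho,\eta)\,d\lambda(B)\lesssim\rho^{q-2}.\tag{6}$$

*Suppose $q<2$.* For $\rho\ge\langle\eta\rangle^{-1}$ we have $\omega_B(\rho,\eta)\le(\langle\eta\rangle^{-1}+\delta_B(\eta))^{-2}$. The same dyadic summation bounds the $\lambda$-integral of the right side by a constant times $\langle\eta\rangle^{2-q}$. Lemma 2, with $r=|C|$, gives $\int(Mv)^2d\lambda\lesssim\|v\|_{X_q}^2$.

*Suppose $q>2$.* We may assume $\|v\|_{q'}=1$. We truncate as in Marcinkiewicz's interpolation argument, at a height depending on the frequency. For $l\ge0$ let $v_l=v\,1_{\{|v|\le2^{l(q-1)}\}}$. Summing geometric series under the integral sign gives

$$\sum_l2^l\|v-v_l\|_1+\sum_l2^{l(2-q)}\|v_l\|_2^2\lesssim\int|v|^{q'}=1.\tag{7}$$

Here we used $1+\frac1{q-1}=2+\frac{2-q}{q-1}=q'$, and $|v|^2\le|v|^{q'}$ where $|v|\le1$.

Let $S_l$ be convolution with $\varphi_{2^{-l}}$. Put $\Delta_0=S_0$ and $\Delta_l=S_l-S_{l-1}$. With $t_l=2^{-l}\langle\eta\rangle$, the multiplier $m_l$ of $\Delta_l$ satisfies

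$$|m_l|\lesssim\min(t_l^n,t_l^{-2n}),\qquad\sum_l|m_l|\lesssim1.$$

Given $C$, choose $N\ge0$ with $2^{-N-1}<|C|\le r=2^{-N}$, and write

$$v=\sum_{l\le N}\Delta_l(v-v_l)+(I-S_N)(v-v_N)+\sum_{l\le N}\Delta_lv_l+(I-S_N)v_N.$$

All four terms are supported in $|x|\le2$. We estimate the quotient $Q(w)=\|P_{B+C}w-P_Bw\|_1/|C|$ for each.

The first term has $W^{1,1}$ norm $\lesssim\sum_l2^l\|v-v_l\|_1\lesssim1$, so $Q\lesssim1$ by Lemma 1. The second has $L^1$ norm $\lesssim2^{-N}$ by (7), so again $Q\lesssim1$.

The squared Fourier transform of the third term is $\lesssim\sum_{l\le N}|m_l||\hat v_l|^2$. For $l\le N$ we have $1\le\rho\langle\eta\rangle\le1+t_l$. Lemma 2 therefore gives

$$Q^2\lesssim G_1(B):=\sum_{l\ge0}\int|m_l|(1+t_l)^n|\hat v_l|^2\,\omega_B(\langle\eta\rangle^{-1},\eta)\,d\eta.$$

The function $G_1$ does not depend on $C$. Since $|m_l|(1+t_l)^nt_l^{2-q}\lesssim1$, (6) and (7) yield

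$$\int G_1\,d\lambda\lesssim\sum_l2^{l(2-q)}\|v_l\|_2^2\lesssim1.$$

For the fourth term put $\rho_l=\max(2^{-l},\langle\eta\rangle^{-1})$. The multiplier of $I-S_l$ is $O((2^{-l}/\rho_l)^n)$. Hence

$$Q^2\lesssim G_2(B):=\sum_{l\ge0}\int(2^{-l}/\rho_l)^{2n}|\hat v_l|^2\,\omega_B(\rho_l,\eta)\,d\eta.$$

As $(2^{-l}/\rho_l)^{2n}\rho_l^{q-2}\le2^{l(2-q)}$, we also have $\int G_2\,d\lambda\lesssim1$. Thus $(Mv)^2\lesssim1+G_1+G_2$, and this case is proved.

*Suppose $q=d=2$.* Let $\nu=|\hat v|^2d\eta$, with total mass $\|\nu\|$, and put

$$\nu^*(B)=\sup_{r>0}r^{-2}\nu\{\eta:\delta_B(\eta)\le r\}.$$

Since $n\ge3$, dyadic summation gives $\int\omega_B(r,\eta)\,d\nu\lesssim\nu^*(B)$. By Lemma 2,

$$Mv(B)^2\lesssim\int\omega_B(\langle\eta\rangle^{-1},\eta)\,d\nu+\nu^*(B).$$

The first term has $\lambda$-integral $\lesssim\|\nu\|$, by (6). We claim that

$$\lambda\{\nu^*>t\}\lesssim\|\nu\|/t.\tag{8}$$

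Choose a $k\times k$ minor of $B$ of largest absolute value. After one of finitely many permutations of coordinates, Cramer's rule gives

$$B=GB_A,\qquad B_A=[\,I\ \ A\,],\qquad A\in[-1,1]^{k\times d},\tag{9}$$

with $G$ invertible. On $K$, the matrix $G$ is bounded and $dB\lesssim dG\,dA$. Moreover $\delta_B$ depends only on $A$. Write $\eta=(\eta',\eta'')\in R^k\times R^2$. If $\delta_B(\eta)\le r$, then

$$|\eta''-A^T\eta'|\lesssim r|\eta|.$$

For $r$ below a fixed constant, this forces $|\eta'_i|\ge c|\eta|$ for some $i\le k$, with $c>0$ fixed. Larger radii contribute only $O(\|\nu\|)$ to $\nu^*$.

Restrict $\nu$ to the cone $|\eta_i'|\ge c|\eta|$, and fix all rows $A_j$ of $A$ with $j\ne i$. Map the restricted measure into $R^2$ by

$$\eta\mapsto\Big(\eta''-\sum_{j\ne i}\eta'_jA_j\Big)\Big/\eta'_i.$$

The points with $\delta_B\le r$ go into a disc of radius $O(r)$ about $A_i$. The contribution of this cone to $\nu^*$ is thus at most a constant times the Hardy–Littlewood maximal function of the image measure at $A_i$. The set where that function exceeds $t$ has area $O(\|\nu\|/t)$, by the maximal theorem [6, Theorem 2.19]. Integrating over the other rows and $G$, and summing over cones and permutations, proves (8).

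Consequently $\lambda\{Mv>t\}\lesssim\min(1,\|v\|_2^2/t^2)$. Integration in $t$ finishes the proof. Q.E.D.

**Proof of Theorem 3:** Part (a) follows from Lemma 1, on approximating $f_i$ in $\|\cdot\|_*$ by functions in $C_c^\infty$.

For (b) it suffices to treat one density $f$ and one compact set $K$. Take a smooth dyadic partition of unity $\theta_j$, $j\ge0$, with $|x|\le2^{j+1}$ and $\langle x\rangle$ comparable to $2^j$ on the support of $\theta_j$. The function $\theta_j\langle x\rangle^{-n}$ has $C^1$ norm $O(2^{-jn})$, so $\|\theta_jf\|_{X_q}=O(2^{-jn})$.

Put $F_j(x)=t^n(\theta_jf)(tx)$ with $t=2^{j+2}$. It is supported in $|x|\le\frac12$. This dilation multiplies the norm by at most $t^{n/q}$ when $q\ge2$, and by at most $t^{n/2+1-q/2}$ when $q<2$. Both exponents are less than $n$. Hence $\sum_j\|F_j\|_{X_q}<\infty$.

By mollification, each $F_j$ is the sum of a series of smooth functions supported in the unit ball, whose norms sum to at most $2\|F_j\|_{X_q}$. We thus obtain functions $W_l\in C_c^\infty$, supported in the unit ball, such that $\sum_l\|W_l\|_{X_q}<\infty$ and $f$ is the sum in $L^1$ of dilates of the $W_l$. By Lemma 1, $f$ is regular at every point of $K$ outside the Borel set

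$$Z=\Big\{B\in K:\sum_lMW_l(B)=\infty\Big\}.$$

Lemma 3 shows that $\lambda(Z)=0$ for every $\lambda$ to which it applies. If $q=d$, take Lebesgue measure.

Frostman's lemma [6, Theorem 8.8] says that a Borel set of positive $s$-dimensional Hausdorff measure carries a nonzero finite measure giving mass at most $r^s$ to every ball of radius $r$. So for $q\ne2$, the set $Z$ has Hausdorff measure zero in dimension $kn-d+q$. If $q=2<d$, we have $\|W_l\|_{X_{\tilde q}}\lesssim\|W_l\|_2$ for $2<\tilde q\le d$. Apply the preceding argument with $\tilde q$, and let $\tilde q$ decrease to $2$.

Part (c) follows from (b) with $q=d$, together with Theorems 1 and 2. Q.E.D.

**Theorem 4:** *In each of the following cases there are two populations, with compactly supported densities $f_1,f_2$, having the stated properties.*

*(a) Let $d\ge2$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(0)=0$ and $\liminf_{t\to\infty}\Phi(t)/t^{d/(d-1)}=0$. Then $\int\Phi(f_i)\,dx<\infty$, and $g$ is Gateaux differentiable at no point of $\mathcal B$.*

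*(b) Let $d=1$. Then the $f_i$ are Hölder continuous of every order less than $\frac12$, and $g$ is Gateaux differentiable at no point of $\mathcal B$.*

*(c) Let $0<q\le d$. Then $f_i\in X_q$, and the matrices at which $g$ lacks a finite one-sided derivative in some direction have Hausdorff dimension exactly $kn-d+q$.*

The choice $\Phi(t)=t^{d/(d-1)}/\log(e+t)$ gives one example lying in every $L^p$ with $1\le p<d/(d-1)$. The densities in (b) lie in $H^s$ for every $s<\frac12$.

The construction places copies of a rapid oscillation on parallel $k$-planes. A small change of $B$ takes their projections from reinforcement to cancellation. The use of a lattice for (c) is in the spirit of Kaufman and Mattila [5].

For a $k$-element set $\mathcal I\subset\{1,\dots,n\}$ write $x=(y,z)$, where $y$ lists the coordinates in $\mathcal I$ in increasing order. As in (9), let $B_Ax=y+Az$. Denote the first row of $A$ by $a$, and let $A^s$ be $A$ with $s$ added to $a_1$. Put $H_\psi(A)=\|P_{B_A}\psi\|_1$. The symbol $\operatorname{osc}$ means supremum minus infimum.

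**Lemma 4:** *Fix $\mathcal I$ and a nonempty open set $U\subset R^n$. In each case below there is $b>0$ such that, for all large real $T$, some real $\psi_T\in C_c^\infty(U)$, taking both signs, satisfies*

$$\operatorname*{osc}_{0\le s\le b/T}H_{\psi_T}(A^s)\ge\frac1{2T}\tag{10}$$

*for the indicated $A\in[-1,1]^{k\times d}$. All constants are independent of $T$ and $A$.*

*(a) For all $A$, with $\|\psi_T\|_\infty=O(T^{d-1})$ and support of measure $O(T^{-d})$.*

*(b) If $d=1$, for all $A$, with $\|\psi_T\|_\infty+T^{-1}\|\nabla\psi_T\|_\infty=O(T^{-1/2})$.*

*(c) Given $0<\gamma<d$, for all $A$ such that each $a_i$ is within $c/T$ of $\ell_T\mathbb Z$. Here $c>0$ is a constant and $\ell_T$ is comparable to $T^{-\gamma/d}$. The support has measure $O(T^{-\gamma})$, and $\|\psi_T\|_\infty+T^{-1}\|\nabla\psi_T\|_\infty=O(T^{\gamma-1})$.*

**Proof:** Translating $\psi$ does not change $H_\psi$, so assume $0\in U$. Let $\varepsilon=1/100$. Choose a smooth, compactly supported probability density $\chi$ on $R^k$, and $\tau>0$, such that $\operatorname{supp}\chi\times[-2\tau,2\tau]^d\subset U$ and

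$$\|\chi(\cdot-Az)-\chi\|_1\le\varepsilon\qquad(z\in[-2\tau,2\tau]^d,\ A\in[-2,2]^{k\times d}).\tag{11}$$

For a smooth $\kappa$ supported in $[-2\tau,2\tau]^d$, to be chosen, set

$$\psi_T(y,z)=T^{-1}\operatorname{Re}\big[e^{iTy_1}\chi(y)\kappa(z)\big].$$

Then

$$TP_{B_A}\psi_T=\operatorname{Re}[e^{iTy_1}\Gamma],\qquad\Gamma(y)=\int\chi(y-Az)\kappa(z)e^{-iTa\cdot z}dz.$$

In each case we shall find a number $\zeta=\zeta(A)$ with $|\zeta|\le1$ and $\|\Gamma-\zeta\chi\|_1\le2\varepsilon$. Since $\int\chi(y)|\cos(Ty_1+t)|\,dy\to2/\pi$ uniformly in $t$, it will follow for large $T$ that

$$\Big|TH_{\psi_T}(A)-\frac2\pi|\zeta|\Big|\le3\varepsilon.$$

To prove (10) it then suffices to show that $|\zeta(A^s)|$ takes both the value $0$ and a value at least $0.9$ on $0\le s\le b/T$. We take $b=4\pi/\tau$.

If $\kappa$ is a probability density, (11) allows $\zeta=\hat\kappa(Ta)$. Choose a smooth, compactly supported probability density $\vartheta$ on $R^d$ with $|\hat\vartheta|\ge1-\varepsilon$ on $[-2,2]^d$. Put $\vartheta_T(z)=T^d\vartheta(Tz)$.

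For (a), take $\kappa(z)=\frac12[\vartheta_T(z)+\vartheta_T(z-\tau e_1)]$. Then $|\zeta|=|\hat\vartheta(a)||\cos(T\tau a_1/2)|$, which takes the required values. The size bounds are immediate.

For (c), let $N=\lceil T^{1-\gamma/d}\rceil$ and take

$$\kappa(z)=N^{-d}\sum_{l\in\{0,\dots,N-1\}^d}\vartheta_T(z-\tau l/N).$$

The summands have disjoint supports for large $T$, which gives the size bounds. We have

$$\zeta=\hat\vartheta(a)\prod_{j=1}^dD_N(T\tau a_j/N),\qquad D_N(t)=\frac1N\sum_{l=0}^{N-1}e^{-ilt}.$$

Put $\ell_T=2\pi N/(T\tau)$ and $c=\varepsilon/(d\tau)$. Since $|D_N(t)-1|\le N\operatorname{dist}(t,2\pi\mathbb Z)$, the indicated matrices have $|\zeta(A)|\ge(1-\varepsilon)^2$. On the other hand, $\zeta(A^s)=0$ when $a_1+s\in\ell_T\mathbb Z+2\pi/(T\tau)$. This occurs for some $s\in[0,b/T]$.

For (b), choose $w\in C_c^\infty(-\tau,\tau)$ equal to $1$ on $[-\tau/2,\tau/2]$, and put $\beta=2/\tau$. Take

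$$\kappa(z)=\tfrac12[\kappa_0(z)+\kappa_0(z-\tau)],\qquad\kappa_0(z)=(T\beta/\pi)^{1/2}w(z)e^{iT\beta z^2}.$$

The stationary phase formula for a quadratic phase reads

$$(T\beta/\pi)^{1/2}\int F(z)e^{iT(\beta z^2-az)}dz=e^{i\pi/4-iTa^2/(4\beta)}F(a\tau/4)+O(T^{-1}),$$

uniformly for $|a|\le2$ and for $F$ in a bounded subset of $C_c^\infty$. Apply it to $F(z)=w(z)\chi(y-Az)$ and to $F(z)=w(z)\chi(y-A(z+\tau))$. Only a bounded set of $y$ is involved. By (11) we obtain $\|\Gamma-\zeta\chi\|_1\le\varepsilon+O(T^{-1})$, with $|\zeta|=|\cos(T\tau a/2)|$. This takes the required values, and the size bounds follow from the formula for $\kappa_0$. Q.E.D.

**Proof of Theorem 4:** For (a) and (b), let $\mathcal I_1,\mathcal I_2,\dots$ list every $k$-element set infinitely often. For (c), take $\mathcal I_j=\{1,\dots,k\}$ throughout, and choose positive $\gamma_j<q$ increasing to $q$. Let $U_j$ be the open $\ell^1$ ball with center $(1-2^{-j})e_{\min\mathcal I_j}$ and radius $2^{-j-3}$.

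We construct $\psi=\sum_j\Lambda_j\psi_j$, where $\psi_j$ comes from the corresponding case of Lemma 4, with $\mathcal I_j$, $U_j$, $T=T_j$, and $\gamma_j$ in case (c). Let $b_j$ be the constant of that lemma, and put $r_j=b_j/T_j$.

Suppose the partial sum $\Psi_{j-1}$ has been chosen. By Lemma 1, in the coordinates $\mathcal I_j$, the function $s\mapsto H_{\Psi_{j-1}}(A^s)$ has a Lipschitz constant $L_j$ on $[0,1]$, uniform in $A\in[-1,1]^{k\times d}$. Set $\Lambda_j=2b_j(j+L_j+2)$. In every case $\|\psi_T\|_1\to0$, so all sufficiently large $T_j$ satisfy

$$r_j\le2^{-j-2},\qquad\Lambda_j\|\psi_j\|_1\le2^{-j}r_i\quad(i<j).\tag{12}$$

Further conditions on $T_j$ are given below.

For $0\le s\le r_j$, the first coordinate of $B_{A^s}x$ is a linear form with coefficient $1$ at $\min\mathcal I_j$. All its coefficients are at most $1+2^{-j-2}$ in absolute value. On the earlier balls the $\ell^1$ norm is at most $1-\frac74 2^{-j}$, so the form is at most $1-\frac32 2^{-j}$. On $U_j$ it is at least $1-\frac54 2^{-j}$. Thus the balls are disjoint, and the projections of $\Psi_{j-1}$ and $\psi_j$ have disjoint supports. Therefore

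$$H_{\Psi_j}(A^s)=H_{\Psi_{j-1}}(A^s)+\Lambda_jH_{\psi_j}(A^s).$$

By (12), $\|\psi-\Psi_j\|_1\le r_j$. For every $A$ covered by Lemma 4 at stage $j$, we conclude that

$$\operatorname*{osc}_{0\le s\le r_j}H_\psi(A^s)\ge\frac{\Lambda_j}{2T_j}-L_jr_j-2r_j=jr_j.\tag{13}$$

Define the two populations by $\alpha_1f_1=\psi_+/\|\psi\|_1$ and $\alpha_2f_2=\psi_-/\|\psi\|_1$. For invertible $G$,

$$h(GB_A)=\frac12+\frac{H_\psi(A)}{2\|\psi\|_1}.$$

If (13) holds for infinitely many $j$ with the same $\mathcal I_j$ and $A$, then $h$ has no finite right derivative along the line $GB_{A^s}$ at $s=0$. In cases (a) and (b) this applies to every $B\in\mathcal B$, by (9). It remains to secure the properties of the densities, and the dimension in (c).

In case (a), $\int\Phi(j\Lambda_j|\psi_T|)\,dx\le c'T^{-d}\Phi(c'T^{d-1})$, with $c'$ independent of $T$. The right side tends to $0$ along a sequence $T\to\infty$. Choose $T_j$ to make it at most $2^{-j}$. The supports being disjoint, $\int\Phi(t|\psi|)\,dx<\infty$ for every $t>0$. Hence $\int\Phi(f_i)\,dx<\infty$.

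In case (b), the Hölder norm of $\psi_T$ of order $\beta<\frac12$ is $O(T^{\beta-1/2})$. Choose $T_j$ so that $\Lambda_j\psi_j$ has norm at most $2^{-j}$ for $\beta=\frac12-\frac1{j+2}$. Then $\psi$, and with it $\psi_\pm$, is Hölder continuous of every order below $\frac12$.

In case (c), the bounds of Lemma 4 give $\|\psi_T\|_{X_q}=O(T^{\gamma_j/q-1})$ for $q\ge2$. For $q<2$, interpolation between $L^2$ and $H^1$ gives $O(T^{(\gamma_j-q)/2})$. Choose $T_j$ so that $\|\Lambda_j\psi_j\|_{X_q}\le2^{-j}$. Then $\psi\in X_q$. The same holds for $\psi_\pm$; when $q<2$ this follows from the difference-quotient form of the fractional Sobolev norm.

Let $c_j,\ell_j$ be the numbers in Lemma 4(c) at stage $j$. Let $F$ consist of the $t\in[0,1]$ within $c_j/T_j$ of $\ell_j\mathbb Z$ for every $j$. We use the following estimate [2, Example 4.6]. In a nested construction by closed intervals, suppose each interval of level $j-1$ contains at least $N_j\ge2$ intervals of level $j$, separated by gaps at least $\varepsilon_j$, where $\varepsilon_j$ decreases strictly to $0$. Then the limit set has dimension at least

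$$\liminf_j\frac{\log(N_1\cdots N_j)}{-\log(N_{j+1}\varepsilon_{j+1})}.$$

Our intervals have lengths $w_j=2c_j/T_j$, with $w_0=1$. For large $T_j$ we may take $N_j=\lfloor w_{j-1}/(2\ell_j)\rfloor$ and $\varepsilon_j=\ell_j/2$. Then $N_{j+1}\varepsilon_{j+1}\ge w_j/8$. As $T_j\to\infty$ with the earlier choices fixed,

$$\frac{\log N_j}{-\log(w_j/8)}\to\frac{\gamma_j}d.$$

Choose $T_j$ so that this ratio exceeds $\gamma_j/d-1/j$. Then $\dim F\ge q/d$.

Inequality (13) holds for all $j$ when $a\in F^d$. The map $(G,A)\mapsto GB_A$ is a diffeomorphism onto an open set, and the dimension of a product of Borel sets is at least the sum of their dimensions [2, Chapter 7]. Hence the set in (c) has dimension at least

$$k^2+(k-1)d+q=kn-d+q.$$

Its members are irregular by Theorem 1, so Theorem 3(b) gives the reverse inequality. Q.E.D.

## 3. Concluding Remarks.

The criterion simplifies when the $p_i$ and $u_i$ are real analytic. Then $T_{ij}$ can have positive measure only if $p_i\equiv p_j$. For a pair with $T_{ij}$ of positive measure, condition (c) of Theorem 1 makes $u_i-u_j$ constant, and hence zero because it is integrable. The condition therefore says that these two populations have the same regression of $x$ on $Bx$. For normal populations every $B$ is regular, by Theorem 3(a), and

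$$E_i[x\mid Bx=y]=\mu_i+\Sigma_iB^T(B\Sigma_iB^T)^{-1}(y-B\mu_i).$$

When $p_i\equiv p_j$, the two regressions agree exactly if $\mu_i=\mu_j$ and $\Sigma_iB^T=\Sigma_jB^T$. Both theorems of [8] follow, with Fréchet differentiability in the conclusion.

Three cases with two populations show what happens outside the normal family.

*Case 1: Each density is a finite mixture of nonsingular normal densities.* Every $B\in\mathcal B$ is regular. Differentiability fails at $B$ exactly when $\alpha_1=\alpha_2$, the features $Bx$ have the same distribution in both populations, and the regressions of $x$ on $Bx$ differ.

*Case 2: The densities are square integrable and compactly supported, $k=1$ and $n\ge3$.* Then $g$ is Fréchet differentiable almost everywhere. Regularity is unchanged by rescaling $B$. Theorem 3(b), with $q=2$, therefore shows that the criterion applies to all unit vectors outside a set of Hausdorff dimension at most $2$, however large $n$ is. By Theorem 4(c), the number $2$ cannot be lowered.

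*Case 3: The densities are uniform on $[0,1]\times[0,1]$ and $[-1,0]\times[0,1]$, with $\alpha_1=\alpha_2$ and $k=1$.* For $B=(1,s)$ and $0<|s|\le1$, the transformed densities overlap on an interval of length $|s|$. There one rises linearly from $0$ to $1$ while the other falls from $1$ to $0$. Thus $g(B)=|s|/8$, and $g$ has a corner at a global minimum. So the hypothesis of regularity cannot be omitted from the first statement of Theorem 2, even for bounded densities.
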